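# Learning Efficiently Generatable Pure States without the Full Power of PP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiroka and Hsieh proved that a quantum polynomial-time algorithm with a PP oracle can properly learn any efficiently generatable family of pure states, and asked whether this task is PP-hard. We show that less than PP is needed. Unless (non-uniform, infinitely-often) one-way puzzles exist, the PP oracle can be replaced by a QCMA oracle, which is optimal. For the larger class of algorithms that output a classical string together with a state of polynomial rank, we find the exact condition: all of them are efficiently learnable if and only if QCMA ⊆ BQP and such puzzles do not exist. This condition follows from PP ⊆ BQP. We construct a classical oracle relative to which it holds, even mixed states are efficiently learnable, and yet PP ⊄ BQP. Finally, with no assumption, one quantum query to PP and $O((m+\log(1/\delta))/\epsilon^2)$ copies suffice to learn a family of $2^m$ pure states.

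## 1 Introduction

In classical learning theory, the cost of proper learning is known exactly. An NP oracle suffices to properly PAC learn any polynomial-time concept class [BEHW87], and some classes are NP-hard to learn properly [PV88].

The quantum picture is less complete. Let a quantum polynomial-time (QPT) algorithm map each $x\in\{0,1\}^m$ to an $N$-qubit pure state $\psi_x$. A proper learner receives copies of $\psi_x$, for a worst-case $x$, and must find $y$ with $\psi_y$ close to $\psi_x$. The main theorem of Hiroka and Hsieh [HH24] states that a PP oracle suffices. In particular, learning is efficient if PP ⊆ BQP. They asked whether the converse holds, so that PP would play the role that NP plays classically. We study two questions.

> *Can efficient learning be derived from a weaker hypothesis than* PP ⊆ BQP*?*
>
> *Does worst-case hardness of learning have cryptographic consequences?*

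### 1.1 Our Results

Throughout, one-way puzzles (OWPuzzs) are non-uniform and infinitely-often secure (Definition 2.1). An algorithm has *hybrid outputs* if it outputs a classical string together with a state that has polynomial rank given that string. This covers pure states and classical distributions.

| Problem | [HH24] | This work |
|---|---|---|
| Oracle for pure states, if OWPuzzs do not exist | PP | QCMA, which is necessary |
| Condition for learning without an oracle | PP ⊆ BQP suffices (pure outputs) | QCMA ⊆ BQP and no OWPuzzs: necessary and sufficient (hybrid outputs) |
| PP-hardness | Open | False relative to a classical oracle |
| PP queries, with no assumption | Polynomially many | One |
| Copies used by the PP learner | Order $N^2m/\epsilon^4$ or more | $O(m/\epsilon^2)$ |

*Table 1: Worst-case proper learning to trace distance $\epsilon$, with constant confidence.*

1. **A QCMA oracle (Theorem 4.1).** If OWPuzzs do not exist, a QCMA oracle suffices to learn every efficiently generatable family of pure or polynomial-rank states. The learner is agnostic: its input need not belong to the family. Any oracle that suffices must solve QCMA (Proposition 5.2).

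2. **An exact characterization (Theorem 5.1).** All QPT algorithms with hybrid outputs are efficiently learnable if and only if QCMA ⊆ BQP and OWPuzzs do not exist. Thus worst-case hardness of learning pure states implies QCMA ⊄ BQP or the existence of OWPuzzs. Either conclusion implies PP ⊄ BQP, the conclusion given by [HH24].

3. **No relativizing proof of PP-hardness (Theorem 5.3).** Relative to a classical oracle, this condition holds and all efficiently generatable states, pure or mixed, are efficiently learnable, but PP ⊄ BQP. This answers the question of [HH24] negatively for relativizing reductions.

4. **One query (Theorem 4.4).** Unconditionally, the theorem of [HH24] extends to hybrid outputs and needs only one quantum query. For pure states, the number of copies matches that of the inefficient learner of [CL21].

The first result is conditional. Its hypothesis cannot be dropped by an argument that holds relative to all quantum oracles, because pseudorandom states can coexist with BQP = QMA [Kre21].

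### 1.2 Technical Overview

***Our Learning Algorithm.*** Measuring $\psi_y$ in a random Clifford basis gives an outcome with some density $f_y$. Inner products of these densities determine fidelities. Evaluating $f_y$ is a counting problem, and this is where earlier algorithms use PP.

If OWPuzzs do not exist, each $f_y$ is approximated in mean square by some small circuit. We do not know these circuits, and we never need to find them. We use the QCMA oracle to build one function $g$ that has the same correlation as the data with every small circuit. Then $g$ also has the right correlation with every $f_y$. That correlation is the mean of $g$ on outcomes drawn from $\psi_y$, which a quantum computer can estimate from $y$. One more QCMA search finds the best $y$.

***The Oracle Separation.*** After most input variables are fixed, the output state of a quantum query algorithm is approximately determined by a shallow decision tree. The failure probability is exponentially small in the depth, so this holds for all circuits and all $y$ at once. The states at the leaves form a list that does not depend on the free variables, and the oracle can supply a measurement that selects from this list. Converting a list entry into a proper hypothesis is an NP search, which the switching lemma also turns into a shallow decision tree. The parity of the free variables remains hard.

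### 1.3 More on Related Works

**On Quantum Cryptography.** Random Clifford measurements [HKP20] were used to attack pseudorandom states in [Kre21] and to build OWPuzzs from one-way state generators in [KT24]. The connections between OWPuzzs, indistinguishable distributions and probability estimation are due to [KT24, CGG24, CGGH25, HM25]. Lemma 4.2 is a form of these results, which we prove to obtain the quantifiers we need.

Chen, Morimae and Yamakawa [CMY26] give oracles relative to which OWPuzzs do not exist while NP is hard. Proper learning is hard in those worlds, by Proposition 5.2. Our construction follows the layered encoding of Ko [Ko89]. Random restrictions of quantum query algorithms were studied in [AIK22].

**On Classical Learning Theory.** Our construction of $g$ is the boosting argument of Trevisan, Tulsiani and Vadhan [TTV09]. Theorem 5.1 uses the minimum distance estimate of Yatracos [Yat85].

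**More on Quantum Learning.** The closest later work is by Hiroka, Hsieh and Morimae [HHM25]. They characterize OWPuzzs by *average-case* hardness of distribution learning, and PP ≠ BQP by hardness of agnostic distribution learning in KL divergence. They also learn classically samplable distributions with a $\Sigma_3^{\mathrm P}$ oracle. Cojocaru and Lewis [CL26] characterize average-case hardness for mixed states. Our results concern worst-case learning in trace distance.

The unitary synthesis problem was recently solved [Ope26], and He, Ou and Zhao [HOZ26] deduced that a PSPACE oracle implements all polynomial-space unitaries. This removes the obstacle to learning mixed states with classical oracles discussed in [HH24], using an oracle at least as strong as PP. We use unitary synthesis only for the mixed-state part of Theorem 5.3.

### 1.4 Future Directions

**Characterize pure outputs alone.** Our proof that the absence of OWPuzzs is necessary uses classical outputs. For pure outputs, we prove only that QCMA ⊆ BQP is necessary.

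**Learn mixed states with PP.** We do not know whether a PP oracle suffices for arbitrary efficiently generatable mixed states.

## 2 Preliminaries

### 2.1 Notations

We write $\mathsf{TD}$ for trace distance, $\mathsf{SD}$ for statistical distance and $\|\cdot\|_F$ for the Frobenius norm. Circuits are quantum and use the gates $H,T,\mathrm{CNOT}$. The *size* of a circuit is the length of its description. It bounds the numbers of gates and wires, and can be increased by padding. The *acceptance function* of a circuit maps a classical input to its acceptance probability.

QCMA and BQP denote promise classes. A QCMA oracle may answer arbitrarily outside the promise.

**Clifford Measurements.** Let $d=2^N$. The *Clifford measurement* applies a uniformly random $N$-qubit Clifford unitary $U$, measures to get $z$, and returns $v=(U,z)$. A uniform $U$ can be sampled exactly by a procedure that reports failure with exponentially small probability. This failure is independent of everything else, and we ignore it.

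Put $|v\rangle=U^\dagger|z\rangle$ and $f_A(v)=d\langle v|A|v\rangle$. Let $\mu$ be the uniform distribution on outcomes. Inner products and norms of functions of $v$ are those of $L^2(\mu)$. Measuring $\rho$ gives density $f_\rho$ with respect to $\mu$.

The Clifford group is a 3-design [Web16, Zhu17]. Hence, for Hermitian $A,B$,

$$\langle f_A,f_B\rangle=\kappa\,(\operatorname{Tr}A\operatorname{Tr}B+\operatorname{Tr}AB),\tag{1}$$

$$\mathbb E_\mu[f_A^2f_B]=\kappa'\big((\operatorname{Tr}A)^2\operatorname{Tr}B+\operatorname{Tr}A^2\operatorname{Tr}B+2\operatorname{Tr}A\operatorname{Tr}AB+2\operatorname{Tr}A^2B\big),\tag{2}$$

where $\kappa=\frac d{d+1}\ge\frac23$ and $\kappa'=\frac{d^2}{(d+1)(d+2)}\le\kappa^2$. In particular, every state satisfies $\|f_\rho\|^2\le2$ and $\mathbb E_\mu f_\rho^3\le6$.

### 2.2 Quantum Cryptographic Primitives

**Definition 2.1 (OWPuzzs [KT24], non-uniform and infinitely often).** An OWPuzz consists of polynomial-size circuits $\mathsf{Samp}_n$ that output classical pairs $(\mathsf{puzz},\mathsf{ans})$, and arbitrary predicates $\mathsf{Ver}_n$, with the following properties.

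- *Correctness.* $\mathsf{Ver}_n(\mathsf{puzz},\mathsf{ans})$ accepts with probability $1-\mathsf{negl}(n)$.
- *Security.* For all polynomial-size circuits $\mathcal A_n$ and every polynomial $p$, there are infinitely many $n$ for which $\mathsf{Ver}_n(\mathsf{puzz},\mathcal A_n(\mathsf{puzz}))$ accepts with probability at most $1/p(n)$.

## 3 Model of Quantum State Learning

Let $\mathcal C$ be a QPT algorithm that maps $1^n$ and $x\in\{0,1\}^{m(n)}$ to a state $\sigma_x$.

**Definition 3.1 (Proper Learnability).** $\mathcal C$ is *learnable* if, for all inverse polynomials $\epsilon,\delta$, some QPT algorithm does the following for all large $n$ and all $x$. Given $1^n$ and polynomially many copies of $\sigma_x$, it outputs $y$ with $\mathsf{TD}(\sigma_x,\sigma_y)\le\epsilon$ with probability at least $1-\delta$. Learnability with an oracle is defined in the same way.

*Remark.* In [HH24], one learner serves all $\epsilon$ and $\delta$. The polynomial parameters of our learners can be increased freely, so they can be set from the number of copies supplied. Our results therefore hold under that convention too.

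**Definition 3.2 (Hybrid Outputs).** $\mathcal C$ has *hybrid outputs of rank $r$*, for a polynomial $r$, if
$$\sigma_x=\sum_c|c\rangle\langle c|\otimes A_{x,c},$$
where each $A_{x,c}$ is positive semidefinite of rank at most $r$. We write $P_x$ for the distribution of $(c,v)$ obtained by reading $c$ and applying the Clifford measurement to the second register.

## 4 Quantum State Learning Algorithms with Classical Oracles

Our main theorem is the following.

**Theorem 4.1 (Learning with a QCMA Oracle).** *Suppose that OWPuzzs do not exist. Let $\mathcal C$ be any QPT algorithm and $\epsilon$ any inverse polynomial. There is a QPT algorithm with a QCMA oracle that, for all large $n$ and given copies of an arbitrary state $\rho$, outputs with probability $1-\mathsf{negl}(n)$ a string $y$ such that*
$$\|\rho-\sigma_y\|_F^2\le\min_x\|\rho-\sigma_x\|_F^2+\epsilon .$$
*In particular, if the outputs of $\mathcal C$ are pure or have polynomial rank, then $\mathcal C$ is learnable with a QCMA oracle.*

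The proof uses two lemmas.

**Lemma 4.2 (Prediction).** *Assume one of the following.*

- *(a) OWPuzzs do not exist.*
- *(b) Whenever two polynomial-size circuit families sample distributions at statistical distance at least $1/2$ for all large $n$, some polynomial-size family distinguishes them with inverse-polynomial advantage for all large $n$.*

*Let polynomial-size circuits sample a string $V$ and a bit $B$, and put $\beta(v)=\Pr[B=1\mid V=v]$. For every inverse polynomial $\xi$, there are polynomial-size circuits whose acceptance functions $a$ satisfy $\mathbb E(a(V)-\beta(V))^2\le\xi$ for all large $n$.*

We prove Lemma 4.2 in Section 4.1.

**Lemma 4.3 (Optimization).** *Suppose a given circuit maps $w\in\{0,1\}^k$ to a random number in $[-K,K]$ with mean $F(w)$. With a QCMA oracle, one can estimate $\max F$ within $\alpha$ and find $w$ with $F(w)\ge\max F-\alpha$, in time polynomial in the circuit size, $K$ and $1/\alpha$.*

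*Proof.* Put $\alpha'=\alpha/(2k)$. Let $M(u)$ be the maximum of $F$ over strings with prefix $u$. Distinguishing $M(u)\ge\theta$ from $M(u)\le\theta-\alpha'$ is in QCMA. On a grid of spacing $\alpha'$, the largest accepted $\theta$ is within $\alpha'$ of $M(u)$, whatever the answers outside the promise. Extend $u$ one bit at a time, choosing the larger estimate. Each step loses at most $2\alpha'$. ∎

*Proof of Theorem 4.1.*

**Notations.** Write $f_y=f_{\sigma_y}$. Let $\mathcal F_s$ be the set of acceptance functions of circuits of size at most $s$ with input $v$, so $|\mathcal F_s|\le2^{s+1}$. Put $\eta=\epsilon/20$ and $\Lambda=\lceil54/\eta^2\rceil$. We show at the end of the proof that, for some polynomial $s$ and all large $n$,

$$\text{for every }y\text{ there is }a_y\in\mathcal F_s\text{ with }\|\Lambda a_y-f_y\|\le\eta.\tag{3}$$

Increase $s$ so that $s\ge\max(n,\Lambda,80/\epsilon)$. Put $\alpha=s^{-2}$ and $T=2s^5$.

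**Description of the learner.**

1. Apply the Clifford measurement to $T$ copies of $\rho$, obtaining $v_1,\dots,v_T$. Set $g=0$.
2. Apply Lemma 4.3, with accuracy $\alpha$, to
$$F(a,e)=e\Big(\frac1T\sum_{j}a(v_j)-\langle g,a\rangle\Big),\qquad a\in\mathcal F_s,\ e\in\{\pm1\}.$$
If the estimated maximum exceeds $4\alpha$, replace $g$ by $g+e\alpha a$ for the pair found, and repeat this step. Abort if there are more than $2/\alpha^2$ updates.
3. Apply Lemma 4.3, with accuracy $\alpha$, to $J(y)=2\langle g,f_y\rangle-\kappa\operatorname{Tr}\sigma_y^2$. Output the string found.

The function $g$ is stored as a list of polynomially many signed circuits. Running them gives a polynomially bounded unbiased estimate of $g(v)$. Such an estimate of $F$ is obtained by sampling $j$ and $v\sim\mu$. One for $J$ is obtained by measuring $\sigma_y$ to draw $v$, and by a swap test. So Lemma 4.3 applies, and the learner runs in polynomial time.

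**Correctness.** By Hoeffding's inequality and a union bound, with probability at least $1-2^{-s}$ every $a\in\mathcal F_s$ has empirical mean within $\alpha$ of $\langle f_\rho,a\rangle$. Assume this event.

At an update, $F(a,e)\ge2\alpha$, and so $e\langle f_\rho-g,a\rangle\ge\alpha$. Since $\|a\|\le1$,
$$\|f_\rho-g-e\alpha a\|^2\le\|f_\rho-g\|^2-\alpha^2.$$
Initially $\|f_\rho-g\|^2\le2$. Hence the learner does not abort, and the final $g$ satisfies $\|f_\rho-g\|\le\sqrt2$.

When Step 2 ends, $\max F\le5\alpha$. Therefore $|\langle f_\rho-g,a\rangle|\le6\alpha$ for all $a\in\mathcal F_s$. By (3) and Cauchy–Schwarz, every $y$ satisfies
$$|\langle f_\rho-g,f_y\rangle|\le6\alpha\Lambda+\sqrt2\,\eta\le 6/s+\sqrt2\,\eta=:e_0 .$$
By (1),
$$\kappa\|\rho-\sigma_y\|_F^2=\kappa\operatorname{Tr}\rho^2+2\kappa-2\langle f_\rho,f_y\rangle+\kappa\operatorname{Tr}\sigma_y^2 .$$
This is within $2e_0$ of $\kappa\operatorname{Tr}\rho^2+2\kappa-J(y)$. The squared distance of the output therefore exceeds the minimum by at most $(4e_0+\alpha)/\kappa\le\epsilon$.

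States of rank at most $r$ satisfy $\mathsf{TD}^2\le\frac r2\|\sigma_x-\sigma_y\|_F^2$. This gives the last assertion of the theorem.

**Proof of (3).** For each $n$, choose the $y$ for which the smallest circuit satisfying the inequality in (3) is largest. It suffices to bound that size by a polynomial along this sequence.

Let $B$ be a uniform bit. Draw $V$ by measuring $\sigma_y$ if $B=1$, and from $\mu$ if $B=0$. Then $\beta=f_y/(1+f_y)$, and $V$ has density at least $1/2$ with respect to $\mu$. Lemma 4.2 gives a polynomial-size circuit with
$$\|a-\beta\|\le\frac{\eta}{3(\Lambda+1)^2}.$$

The map $\Phi(u)=\min\{u/(1-u),\Lambda\}$ is $(\Lambda+1)^2$-Lipschitz on $[0,1]$, and $\Phi(\beta)=\min(f_y,\Lambda)$. Moreover,
$$\|f_y-\min(f_y,\Lambda)\|^2\le\mathbb E_\mu f_y^3/\Lambda\le\eta^2/9 .$$
Thus $\|\Phi(a)-f_y\|\le2\eta/3$. By estimating $a(v)$ from repeated runs, a polynomial-size circuit can accept with a probability $a_y(v)$ satisfying $|\Lambda a_y(v)-\Phi(a(v))|\le\eta/3$ for all $v$. This proves (3). ∎

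*Remark.* The same proof gives an unconditional statement. If polynomial-size circuits with an oracle $\mathcal O$ break every OWPuzz, then a $\mathrm{QCMA}^{\mathcal O}$ oracle suffices for learning.

### 4.1 Predictors from the Absence of One-Way Puzzles

The argument combines hashing as in [HILL99] with the minimax argument of Vadhan and Zheng [VZ12].

*Proof of Lemma 4.2.*

**Notations.** Entropies use natural logarithms. A function $\beta'$ with values in $[0,1]$ defines a pair $(V,B')$ by $\Pr[B'=1\mid V]=\beta'(V)$. Write $H(\beta')=H(B'\mid V)$ and $H=H(\beta)$. Put $\eta=\xi/6$ and
$$\mathcal K=\{\beta':H(\beta')\ge H+4\eta\}.$$
This set is compact and convex. We will find an efficiently approximable function whose expected logarithmic loss in predicting $B$ is at most $H+4\eta$. If $\mathcal K$ is empty, the constant $1/2$ is such a function. So assume that $\mathcal K$ is nonempty, in which case it contains $1/2$.

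Put $t=\lceil n/\eta^2\rceil$ and $k=\lceil t(H+2\eta)/\ln2\rceil$. Let $(\mathbf v,\mathbf b)$ consist of $t$ independent pairs, and let $G$ be a uniform $k\times t$ matrix over $\mathbb F_2$.

Under any $\beta'$, the variable $X=-\ln\Pr[B'\mid V]$ is nonnegative and satisfies $\mathbb Ee^{X/2}\le\sqrt2$. Bernstein's inequality for subexponential variables gives

$$\big|-\ln\Pr[\mathbf b\mid\mathbf v]-tH(\beta')\big|\le t\eta\tag{4}$$

except with probability $e^{-\Omega(n)}$, uniformly in $\beta'$. This has two consequences.

- Under $\beta$, the string $\mathbf b$ lies with overwhelming probability in the set $S(\mathbf v)$ of strings with conditional probability at least $e^{-t(H+\eta)}$. This set has at most $2^ke^{-t\eta}$ elements.
- Under any $\beta'\in\mathcal K$, with overwhelming probability $\Pr[\mathbf b\mid\mathbf v]\le e^{-t(H+3\eta)}\le2^{1-k}e^{-t\eta}$.

**A test that separates $\beta$ from $\mathcal K$.** We construct a polynomial-size circuit on $(\mathbf v,\mathbf b)$ whose acceptance probability under $\beta$ exceeds that under every $\beta'\in\mathcal K$ by at least $1/p$, for some polynomial $p$.

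In case (a), take $\mathsf{puzz}=(\mathbf v,G,G\mathbf b)$ and $\mathsf{ans}=\mathbf b$, sampled under $\beta$. The verifier accepts a string if it is the unique element of $S(\mathbf v)$ with the given hash. Correctness follows from the first consequence. This is not an OWPuzz, and at most one answer is accepted. So some polynomial-size circuit recovers $\mathbf b$ with inverse-polynomial probability for all large $n$.

Our test runs this circuit and checks that it returns $\mathbf b$. Under $\beta'\in\mathcal K$, summing over the $2^k$ hash values bounds the probability of recovery by $2e^{-t\eta}+e^{-\Omega(n)}$.

In case (b), let $u$ be a uniform $k$-bit string. Under $\beta$, the distributions of $(\mathbf v,G,G\mathbf b)$ and $(\mathbf v,G,u)$ have distance $1-o(1)$, because $u$ is rarely the hash of an element of $S(\mathbf v)$. Under $\beta'\in\mathcal K$, their distance is $e^{-\Omega(n)}$ by the second consequence and the leftover hash lemma. Our test applies the distinguisher from (b) to $(\mathbf v,G,G\mathbf b)$.

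**Reduction to one sample.** Put $\gamma=1/(pt)$. Fix $\beta'\in\mathcal K$. A hybrid argument, with the other $t-1$ pairs hardwired, gives a circuit $D(v,b)$ with advantage $\gamma$ on one pair. Its size is bounded by a polynomial independent of $\beta'$. Setting $\phi_D(v)=\Pr[D(v,1)=1]-\Pr[D(v,0)=1]$, we have $\mathbb E[\phi_D(\beta-\beta')]\ge\gamma$.

By the minimax theorem, one convex combination of the $\phi_D$ satisfies this inequality for all $\beta'\in\mathcal K$. By sampling and a union bound over $v$, an average $\phi$ of $O(|v|/\gamma^2)$ of them is pointwise within $\gamma/2$ of that combination. Hence

$$\mathbb E[\phi\,(\beta-\beta')]\ge\gamma/2\qquad\text{for all }\beta'\in\mathcal K.\tag{5}$$

**The predictor.** For $\lambda\ge0$, put $\beta_\lambda=1/(1+e^{-\lambda\phi})$. Its expected logarithmic loss is $L(\lambda)=\mathbb E[\ln(1+e^{\lambda\phi})-\lambda\phi\beta]$. Direct calculation gives
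$$L'(\lambda)=\mathbb E[\phi(\beta_\lambda-\beta)],\qquad L(\lambda)=H(\beta_\lambda)+\lambda L'(\lambda).$$

Let $[0,\lambda^*]$ be the largest initial interval on which $\beta_\lambda\in\mathcal K$. On this interval $L'\le-\gamma/2$, by (5). Since $L(0)=\ln2$ and $L\ge0$, we have $\lambda^*\le2/\gamma$. By continuity, $H(\beta_{\lambda^*})=H+4\eta$. Therefore $L(\lambda^*)\le H+4\eta$.

The excess of the loss over $H$ is an expected KL divergence. Pinsker's inequality gives $\mathbb E(\beta_{\lambda^*}-\beta)^2\le2\eta$, and the same bound holds for the constant $1/2$ when $\mathcal K$ is empty. As $\lambda^*$ is polynomially bounded, a polynomial-size circuit can estimate $\phi(v)$ and accept with probability within $\eta$ of $\beta_{\lambda^*}(v)$. Its mean squared error is at most $4\eta+2\eta^2\le\xi$. ∎

### 4.2 Algorithm with One Query to PP

**Theorem 4.4.** *Let $\mathcal C$ have hybrid outputs of rank $r$. There is a language $\mathcal L\in\mathrm{PP}$ such that $\mathcal C$ is learnable with one quantum query to $\mathcal L$, or with $m$ nonadaptive classical queries, using*
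$$T=\lceil16r\epsilon^{-2}(m+\ln(4/\delta))\rceil$$
*copies.*

We use isolation [MVV87] and the Bernstein–Vazirani algorithm, in the manner of the one-query search reductions of [INN+22]. We also need the following estimate.

**Lemma 4.5.** *For hybrid outputs of rank $r$,*
$$\mathsf{SD}(P_x,P_y)\ \ge\ 1-\sum_o\sqrt{P_x(o)P_y(o)}\ \ge\ \frac{\mathsf{TD}(\sigma_x,\sigma_y)^2}{16r}.$$

*Proof.* The first inequality follows from $\min(p,q)\le\sqrt{pq}$. For the second, fix $c$ and put
$$A=A_{x,c},\quad A'=A_{y,c},\quad\Delta_c=A-A',\quad w_c=\operatorname{Tr}(A+A'),$$
$$S=(\operatorname{Tr}\Delta_c)^2+\|\Delta_c\|_F^2,\qquad h_c=\|\sqrt{f_A}-\sqrt{f_{A'}}\|^2.$$
By (1), Cauchy–Schwarz and (2),
$$\kappa^2S^2=(\mathbb E_\mu f_{\Delta_c}^2)^2\le h_c\cdot2\,\mathbb E_\mu[f_{\Delta_c}^2f_{A+A'}]\le8\kappa^2h_cw_cS .$$
Since $\Delta_c$ has rank at most $2r$, it follows that $\|\Delta_c\|_1^2\le2rS\le16r\,w_ch_c$. Take square roots, sum over $c$, and use Cauchy–Schwarz with $\sum_cw_c=2$. This gives $\sum_ch_c\ge\mathsf{TD}^2/(8r)$. Finally, $\frac12\sum_ch_c=1-\sum_o\sqrt{P_x(o)P_y(o)}$. ∎

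*Proof of Theorem 4.4.* Measure the $T$ copies as in Definition 3.2. Let $W(y)$ be the probability that copies of $\sigma_y$ give the observed outcomes under the same Clifford unitaries. Then $W(x)>0$.

If $\mathsf{TD}(\sigma_x,\sigma_y)>\epsilon$, Lemma 4.5 gives $\mathbb E\sqrt{W(y)/W(x)}\le e^{-m}\delta/4$. By Markov's inequality and a union bound, except with probability $\sqrt2\,\delta/4$, every $y$ with $W(y)\ge W(x)/2$ is a correct answer.

Let $J$ be the least power of two with $J\ge2m/\delta$. Let $\zeta$ be a power of two with $\frac1{4mJ}<\zeta\le\frac1{2mJ}$. Choose independent uniform $u_1,\dots,u_m\in\{1,\dots,J\}$, and set
$$W'(y)=W(y)(1-\zeta)^{\sum_iu_iy_i}.$$
A maximizer $y^*$ of $W'$ satisfies $W(y^*)\ge W(x)/2$.

Fix $i$ and all $u_j$ with $j\ne i$. The ratio of $\max_{y_i=1}W'$ to $\max_{y_i=0}W'$ equals $(1-\zeta)^{u_i}$ times a constant in $[0,\infty]$. At most one value of $u_i$ puts it strictly between $(1-\zeta)^{1/2}$ and $(1-\zeta)^{-1/2}$. So, except with probability $m/J\le\delta/2$,

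$$W'(y)\le(1-\zeta)^{1/2}\,W'(y^*)\qquad\text{for all }y\ne y^*.\tag{6}$$

Put $k=2(m+1)/\zeta$. A QPT procedure can choose $y$ uniformly and then raise a flag with probability $W'(y)^k$, by rerunning the measurements and tossing coins. Under (6), the strings $y\ne y^*$ have total weight at most $2^me^{-m-1}\le1/e$ times that of $y^*$. Conditioned on the flag, $y=y^*$ with probability above $2/3$.

Thus computing $a\cdot y^*\bmod2$ from the data, the parameters and $a\in\{0,1\}^m$ is a promise problem in PostBQP. Since PostBQP = PP [Aar05], a language $\mathcal L\in\mathrm{PP}$ agrees with it on the promise. One phase query on the uniform superposition over $a$, followed by Hadamard gates, returns $y^*$. Alternatively, query the $m$ unit vectors. ∎

## 5 Hardness of Quantum State Learning

### 5.1 Characterization of Worst-Case Learnability

**Theorem 5.1.** *The following are equivalent.*

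1. *Every QPT algorithm with hybrid outputs is learnable.*
2. *$\mathrm{QCMA}\subseteq\mathrm{BQP}$, and OWPuzzs do not exist.*

By Theorem 4.4, both statements follow from PP ⊆ BQP. We begin with an elementary observation, which also shows that the oracle in Theorem 4.1 is optimal.

**Proposition 5.2.** *If every QPT algorithm with pure outputs is learnable with an oracle $\mathcal O$, then $\mathrm{QCMA}\subseteq\mathrm{BQP}^{\mathcal O}$.*

*Proof.* Take a verifier with error $2^{-n}$. For an instance $z$ and witness $w$, let $U$ be its unitary circuit and $\Pi$ its accepting projector. Let $\mathcal C(z,w)$ output
$$|z\rangle\otimes\big(U^\dagger\Pi U|0\rangle|1\rangle+U^\dagger(I-\Pi)U|0\rangle|0\rangle\big).$$
The inner product of this state with $|z,0,1\rangle$ is the acceptance probability.

Run the learner with $\epsilon=\delta=1/4$ on copies of $|z,0,1\rangle$, and run the verifier on $z$ and the witness it returns. On a yes-instance, the input is exponentially close to a member of the family. With probability $3/4-o(1)$, the returned state is then within trace distance $1/3$ of $|z,0,1\rangle$, so its witness is accepted with probability at least $\sqrt{8/9}$. The overall acceptance probability exceeds $2/3$. On a no-instance, soundness of the verifier applies. ∎

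*Proof of Theorem 5.1.*

**(2) → (1).** Call $y,y'$ *far* if $\mathsf{TD}(\sigma_y,\sigma_{y'})>\epsilon$. By Lemma 4.5, far pairs have $\mathsf{SD}(P_y,P_{y'})\ge\theta:=\epsilon^2/(16r)$.

For such a pair, let $B$ be uniform and draw $V$ from $P_y$ if $B=1$ and from $P_{y'}$ otherwise. Then
$$\mathbb E_{P_y}a-\mathbb E_{P_{y'}}a=2\,\mathbb E[a(2\beta-1)].$$
For $a=\beta$, this equals $\mathbb E(2\beta-1)^2\ge\theta^2$. So Lemma 4.2, with $\xi=\theta^4/16$, gives a circuit with advantage at least $\theta^2/2$. Apply this to the far pair that requires the largest circuit at each $n$. We obtain a polynomial $s$ such that every far pair is distinguished with advantage $1/s$ by a circuit of size at most $s$.

The learner draws polynomially many samples from $P_x$. With probability $1-2^{-n}$, all acceptance functions $a$ of circuits of size at most $s$ have empirical mean $\widehat{\mathbb E}a$ within $1/(10s)$ of their true mean. Taking the maximum over these functions, define
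$$D(y)=\max_a\big|\widehat{\mathbb E}a-\mathbb E_{P_y}a\big|.$$
Then $D(x)\le1/(10s)$, while $D(y)\ge9/(10s)$ whenever $y$ is far from $x$.

Since QCMA ⊆ BQP, Lemma 4.3 gives a QPT algorithm that estimates $D(y)$ within $1/(10s)$ for every $y$. This yields a circuit that accepts $x$ with probability at least $0.99$, and each $y$ far from $x$ with probability at most $0.01$. A second application of Lemma 4.3 finds a string that is not far from $x$.

**(1) → (2).** Proposition 5.2 gives QCMA ⊆ BQP.

Let $\mathcal C$ take two sampling circuits $D_0,D_1$ of size $n$ and a bit $b$. It outputs both descriptions together with a sample from $D_b$. If $\mathsf{SD}(D_0,D_1)\ge1/2$, a learner with $\epsilon=\delta=1/4$ recovers $b$ with probability $3/4$ from polynomially many samples. A hybrid argument gives hypothesis (b) of Lemma 4.2.

Now take any puzzle sampler that satisfies correctness. Pad its answers to a length $k$ that is a power of two. Apply Lemma 4.2 to $V=(j,\mathsf{puzz},\mathsf{ans}_{<j})$ and $B=\mathsf{ans}_j$, with $j$ uniform and $\xi=1/(4k^2)$. Given $\mathsf{puzz}$, generate an answer bit by bit with the resulting predictor. The pair obtained is within statistical distance $k\sqrt\xi=1/2$ of an honest pair. It is accepted with probability at least $1/2-\mathsf{negl}(n)$, so security fails. ∎

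### 5.2 Efficient Learning Does Not Imply PP ⊆ BQP Relative to an Oracle

**Theorem 5.3.** *There is a classical oracle $\mathcal O$ relative to which the following hold.*

1. *Every QPT algorithm, with pure or mixed outputs, is learnable.*
2. *$\mathrm{QCMA}\subseteq\mathrm{BQP}$, and OWPuzzs do not exist.*
3. *$\mathrm{PP}\not\subseteq\mathrm{BQP}$.*

All algorithms here, including those that generate the states, may query $\mathcal O$ in superposition. We use four known results.

- **Switching lemma [Hås86].** Leave each variable of a width-$w$ DNF free with probability $p$, and otherwise fix it uniformly at random. The restricted function has decision-tree depth at least $s$ with probability at most $(c_0pw)^s$, for an absolute constant $c_0$.
- **Parity [BBC+01].** Computing the parity of $M$ bits with bounded error requires at least $M/2$ quantum queries.
- **Hypothesis selection [BO21].** For any list of $K$ states $\tau_i$ on $N$ qubits, there is a measurement on $\mathrm{poly}(N,\log K,\ell)$ copies of an unknown $\rho$ that, with probability at least $1-1/\ell$, returns $i$ with $\mathsf{TD}(\rho,\tau_i)\le4\min_j\mathsf{TD}(\rho,\tau_j)+1/\ell$.
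- **Unitary synthesis ([Ope26]; for small error, [HOZ26, Theorem 4.6]).** In time $\mathrm{poly}(k,\ell)$ one can construct an oracle circuit that implements any $k$-qubit unitary within diamond distance $1/\ell$, given a suitable Boolean oracle.

The last two results are needed only for general mixed outputs. For hybrid outputs, item 1 follows from item 2, since the proof of Theorem 5.1 relativizes.

**Lemma 5.4 (Restricting an Output State).** *Let an algorithm make $Q$ quantum queries to $z\in\{0,1\}^F$ and output $\rho(z)$. Choose a uniformly random $M$-element set $R\subseteq F$, and fix all other variables to $0$. Except with probability*
$$\Big(\frac{8Q^2M^2}{\eta^2|F|}\Big)^s,$$
*there is a decision tree of depth at most $s$, with states at its leaves, whose output is within trace distance $\eta$ of $\rho(z)$ for every assignment to $R$.*

*Proof.* Let $q_i(z)$ be the total squared amplitude with which variable $i$ is queried on input $z$, so $\sum_iq_i(z)\le Q$. The hybrid argument of [BBBV97] gives
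$$\mathsf{TD}(\rho(z),\rho(z'))\le2\Big(Q\sum_{i:z_i\ne z'_i}q_i(z)\Big)^{1/2}.$$
Call $i$ *heavy for $z$* if $q_i(z)>\eta^2/(4QM)$. At most $h=4Q^2M/\eta^2$ variables are heavy for any $z$.

At a node of the tree, let $z^\circ$ agree with the answers received so far and be $0$ elsewhere. If some unqueried variable in $R$ is heavy for $z^\circ$, query the first one. Otherwise, output $\rho(z^\circ)$. An input reaching this leaf differs from $z^\circ$ in at most $M$ variables, none of them heavy for $z^\circ$. So the error is at most $\eta$.

A path of length $s$ consists of $s$ distinct variables with answers, each variable being heavy for the string defined by the earlier answers. The set of all such sequences in $F$ does not depend on $R$ and has at most $(2h)^s$ elements. Each lies in $R$ with probability at most $(M/|F|)^s$. A union bound completes the proof. ∎

*Proof of Theorem 5.3.*

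**Notations.** Strings beginning with $0$ are *data*. Put $X_n=\{0u:u\in\{0,1\}^n\}$. For each oracle circuit $C$ of size $\ell$, reserve an efficiently addressable set of strings beginning with $1$, called its *table*. Their lengths are greater than $\ell^2$ and at most a fixed polynomial in $\ell$. Distinct circuits have disjoint tables, and unused strings are outside $\mathcal O$. A circuit of size $\ell$ can therefore read only data and tables of circuits of size less than $\sqrt\ell$.

Let $\sigma_y$ be the output of $C^{\mathcal O}$ on input $y$. The table of $C$ is *valid* if there are states $\tau_0,\dots,\tau_{2^{4\ell}}$, with $\tau_0=|1\cdots1\rangle\langle1\cdots1|$, and a map $y\mapsto i(y)$, such that the following hold.

- **(T1)** $\mathsf{TD}(\sigma_y,\tau_{i(y)})\le1/\ell$ for every $y$.
- **(T2)** For each $\tau_i$ measured in the computational basis, the table stores the conditional probability of each bit given the preceding bits, to $\ell$ binary digits. It also stores a synthesis oracle for a unitary dilation of the hypothesis selection measurement for this list.
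- **(T3)** For each $i$, the table stores a string $y_i$. If $Y_i=\{y:\mathsf{TD}(\tau_{i(y)},\tau_i)\le6/\ell\}$ is nonempty, then $y_i$ is its lexicographically first element.

The entries in (T2) depend only on the list.

**Valid tables give items 1 and 2.** To learn, pad the generating circuit to a sufficiently large polynomial size $\ell$. Use (T2) to perform hypothesis selection on copies of $\sigma_x$. With probability at least $1-2/\ell$, the result $i$ satisfies $\mathsf{TD}(\sigma_x,\tau_i)\le5/\ell$. Then $x\in Y_i$, and so $\mathsf{TD}(\sigma_x,\sigma_{y_i})\le12/\ell$. Output $y_i$.

To solve a QCMA problem, let $C$ map a witness to the verifier's measured decision, amplified to error at most $1/\ell$. On a yes-instance, $Y_0$ is nonempty, and $y_0$ is accepted with probability at least $1-7/\ell$. It suffices to read $y_0$ and run the verifier.

To break a puzzle, let $C$ be its sampler, padded so that $\ell\ge100$. Hardwire $C$ and the index $i$ from (T1). Given $\mathsf{puzz}$, sample an answer from the conditional probabilities of $\tau_i$. The resulting pair is within distance $2/\ell+\ell2^{-\ell}$ of an honest pair, so it is accepted with probability at least $1/2$ for large $n$.

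**Construction of the oracle.** The language $\{1^n:|\mathcal O\cap X_n|\text{ is odd}\}$ lies in $\mathrm P^{\mathrm{PP}^{\mathcal O}}$. For item 3, it suffices to keep it outside $\mathrm{BQP}^{\mathcal O}$. We defeat the QPT oracle algorithms one at a time, while making all tables valid.

Suppose the next algorithm runs in time $n^{2^k}$, where $k\ge1$ is a constant. Choose $n$ sufficiently large, and larger than every length treated so far. Set to $0$ all undefined data bits of length at most $n^{2^k}$ outside $X_n$. Give valid tables to the remaining circuits of size at most $n$, in increasing order of size. These circuits cannot read $X_n$, so their true output states can serve as the lists.

We perform $k$ rounds. After round $j$, the following invariant holds.

> A set $F_j\subseteq X_n$ of at least $2^{n/4^j}$ variables is free, and the rest are fixed. Each table bit of a circuit of size $\ell\le n^{2^j}$ is defined by a decision tree of depth at most $8\ell^2$ in the free variables. These tables are valid for every assignment to $F_j$.

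The invariant holds initially with $F_0=X_n$. In round $j$, put $L=n^{2^j}$ and consider the circuits of size $\ell$ with $\sqrt L<\ell\le L$. Every oracle bit they can read is already a decision tree of depth at most $8\ell$. By computing and uncomputing these trees, each such circuit can be simulated with $Q=16\ell^2$ queries to $F_{j-1}$.

*First restriction.* Apply Lemma 5.4 to all pairs $(C,y)$, with one common set $R$ and with
$$M=\lfloor|F_{j-1}|^{1/3}\rfloor,\qquad\eta=1/\ell,\qquad s=3\ell .$$
Since $|F_{j-1}|$ is exponential in $n$ and $L$ is polynomial, each pair fails with probability at most $2^{-3\ell}$. There are at most $4^\ell$ pairs for each $\ell$. Hence some $R$ works for all of them, and we fix it.

For each $C$, the trees of its inputs have at most $2^{4\ell}$ leaves in total. Take their labels as the list, adding $\tau_0$ and repetitions as needed. Let $i(y)$ be the leaf reached in the tree of $y$. Then (T1) holds for every assignment to $R$. The list does not depend on that assignment, so all entries in (T2) are constants.

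*Second restriction.* For a circuit $C$, an index $i$ and a prefix $u$, consider the predicate that some element of $Y_i$ begins with $u$. It is a disjunction over leaves, and hence a DNF of width at most $3\ell$. There are at most $2^{6\ell+2}$ such predicates for each $\ell$.

Apply the switching lemma with $p=1/(6c_0L)$ and $s=8\ell$. Each predicate fails with probability at most $2^{-8\ell}$. With probability $1-o(1)$, all of them have depth at most $8\ell$, and at least $pM/2\ge|F_{j-1}|^{1/4}$ variables remain free. Fix such a restriction.

The string $y_i$ is found by at most $\ell$ adaptive evaluations of these predicates. Each bit in (T3) is therefore a decision tree of depth at most $8\ell^2$. This restores the invariant.

*Diagonalization.* After round $k$, the algorithm on input $1^n$ can be simulated with polynomially many queries to $F_k$, whereas $|F_k|\ge2^{n/4^k}$. By the parity lower bound, there is an assignment on which it fails to output the correct parity with probability $2/3$. Fix that assignment, which fixes all tables treated so far, and proceed to the next algorithm.

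Every circuit eventually receives a valid table, and no bit that it can read is changed afterwards. Every QPT algorithm fails on the parity language. This proves all three items. ∎
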